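# A Polylogarithmic Simulation Budget per Iteration for Tabu Search under Bounded Move Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget allocation rules for tabu search (TS) divide the samples of an iteration among its $k$ neighbors. We show that a far smaller budget can suffice if other solutions are simulated instead. The relevant quantity is an interaction number $m\in[1,k]$, which measures how many move values one move can disturb at a tolerance $\varepsilon$. Suppose the outputs are independent and unbiased, with variance at most a known $\sigma^2$, and a bound $m$ on the interaction number is given. After one full evaluation of the initial neighborhood, our policy keeps all neighbor estimates within $\varepsilon$ for $T$ iterations with probability $1-\delta$. It uses $O(mh^2(1+h\sigma^2/\varepsilon^2)\log(kT/\delta))$ samples per iteration, where $h=O(\log(2k/m))$, and it need not know which moves interact. Conversely, for normal outputs and $m\ge5$, a policy that simulates only within $r$ moves of the search path needs $\Omega((m+k/r)\sigma^2\varepsilon^{-2}\log(T/\delta))$ samples per iteration on average in the worst case. Hence our policy is optimal up to $O(h^3)$ when $\sigma\ge\varepsilon$ and $T\ge k$, while rules confined to the neighbors need a budget linear in $k$. For commuting moves with bounded values and bounded total interaction, a variant is optimal up to a constant factor on long runs with dominant noise.

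*Keywords:* tabu search; simulation optimization; computing budget allocation; group testing; sample complexity.

## 1. Introduction

Tabu search (TS) repeatedly moves to the best admissible neighbor of its current solution (Glover, 1986). On deterministic problems, much of its speed comes from incremental evaluation. The search stores the value of every move and, after each iteration, uses the formula for the objective to update the entries that changed. In simulation optimization (SO) there is no such formula. The usual practice is to simulate the neighbors again at every iteration.

Yu et al. (2023) studied how to do this efficiently. Their policy, TSOCBA, splits the budget of an iteration among the $k$ neighbors and the best-known solution, aiming at the best large deviations rate for the probability of a correct move. They left low-budget performance and allocation across iterations open. They also suggested that a metamodel might remove the need to evaluate the whole neighborhood. These points lead to one question: how many samples does an iteration of TS need?

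We show that the answer is governed by how strongly the moves interact, and only logarithmically by how many there are. This saving requires simulating solutions far outside the neighborhood, obtained by applying many moves at once. The contributions are as follows.

1. We give a policy for arbitrary objectives, moves and tabu rules, assuming independent unbiased outputs with a known variance bound. Given a bound $m$ on the interaction number, and after one full initial evaluation, its budget per iteration is proportional to $m$ up to logarithmic factors (Theorem 1). A variant for commuting moves with bounded values and bounded total interaction removes the extra logarithms when noise dominates (Theorem 2).

2. For normal outputs and $m\ge5$, we prove a worst-case lower bound proportional to $m+k/r$ for policies that simulate within $r$ moves of the search path (Theorem 3(a)). For $\sigma\ge\varepsilon$ and long runs, this determines the trade-off between budget and distance up to logarithmic factors. The case $r=1$ contains equal allocation, OCBA and TSOCBA.

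3. When $m$ and $T$ exceed polylogarithmic thresholds, a lower bound proportional to $m$ holds for every algorithm that is only asked to return a solution as good as the one TS finds (Theorem 3(b)).

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 presents the policies, Section 5 establishes their optimality, and Section 6 concludes. The proofs are in the appendices.

## 2. Literature review

Choosing a neighbor is a ranking and selection problem. Optimal computing budget allocation (OCBA) and its large deviations form are due to Chen et al. (2000) and Glynn and Juneja (2004). Selection procedures have been adapted to neighborhood search with reuse of samples (Pichitlamken et al., 2006), to TS (Yu et al., 2023), and to simulated annealing (de Bruin et al., 2026). All of them sample the solutions being compared. For $k$ unrelated alternatives, selecting an $\varepsilon$-best one takes order $k\varepsilon^{-2}\log(1/\delta)$ samples in the worst case (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004).

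Incremental evaluation is standard when the objective is explicit (Fiduccia and Mattheyses, 1982; Taillard, 1991). A black-box objective that is a sparse polynomial of bounded degree can first be learned and then treated as explicit (Choi et al., 2011). The class studied here is much larger and cannot be learned from polynomially many samples (Remark 1).

Changing many inputs in one experiment underlies group screening (Watson, 1961) and simultaneous perturbation (Spall, 1992). In continuous optimization, Wang et al. (2018), Cai et al. (2022) and Qiu and Tong (2024) estimate gradients with few queries. They use small perturbations and assume that the gradient is sparse or nearly so. Here the moves are discrete and need not commute, and all $k$ move values may be large.

Several of our tools are borrowed. Random grouping followed by medians comes from sketching (Cormode and Muthukrishnan, 2005). Writing the current gradient as a sum of differences over dyadic time intervals was used by Axelrod et al. (2020) for submodular minimization with an exact oracle, which is the closest algorithmic precedent. Spreading large jobs over later steps follows Overmars and van Leeuwen (1981). The lower bound draws on the simulation of computations by local search (Johnson et al., 1988) and on the hardness of noisy parity (Feige et al., 1994). To our knowledge, the characterization of the simulation budget by move interaction is new.

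## 3. Problem formulation

The problem is to minimize $y(x)$ over a countable set $\Theta$.

**Assumption 1.** *Any $x\in\Theta$ can be simulated. Each simulation returns a new independent observation with mean $y(x)$ and variance at most a known $\sigma^2$.*

There are $k\ge2$ moves, each a known map from $\Theta$ to itself. We write $x\cdot j$ for the result of move $j$ at $x$, and $x\cdot S$ for the result of a sequence $S$ of moves. An infeasible move may be defined to leave $x$ unchanged. The *value* of move $j$ at $x$ is
$$g_j(x)=y(x\cdot j)-y(x).$$

### 3.1. Tabu search

We use the TS of Yu et al. (2023). The initial solution $x^0$ is also the first best-known solution. At iteration $t=0,\dots,T-1$, the current solution is $x^t$.

- If some neighbor is better than the best-known solution, TS moves to the best neighbor and makes it the best-known solution.
- Otherwise, TS moves to the best non-tabu neighbor.

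The tabu rule, the tie-breaking rule and the default move when all neighbors are tabu are arbitrary but fixed.

**Definition 1.** *An iteration is $\varepsilon$-correct if its move and its update of the best-known solution are those that TS would make for some objective $\tilde y$ with $\sup_x|\tilde y(x)-y(x)|\le\varepsilon$. A run is $\varepsilon$-correct if each of its $T$ iterations is.*

If all comparisons that decide the noiseless run have gaps larger than $2\varepsilon$, that run is the only $\varepsilon$-correct one. Every move is then correct in the sense of Yu et al. (2023).

### 3.2. The budget allocation problem

A policy uses at most $n_0$ samples before the search and at most $n$ samples in each iteration. It has *radius* $r$ if every solution it simulates is obtained from an already visited solution by at most $r$ moves. We allow $r=\infty$. Policies that sample only neighbors and the best-known solution have radius one.

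A policy is *reliable* on a class of instances if, on each of them, its run is $\varepsilon$-correct with probability at least $1-\delta$. We seek the smallest budget of a reliable policy.

### 3.3. The interaction number

Let $H_{ij}(x)=g_i(x\cdot j)-g_i(x)$ be the effect of move $j$ on the value of move $i$. If $x\cdot i\cdot j=x\cdot j\cdot i$, then $H_{ij}(x)=H_{ji}(x)$.

**Definition 2.** *Set*
$$w_{ij}(x)=\begin{cases}\min\{1,|H_{ij}(x)|/\varepsilon\}&\text{if }x\cdot i\cdot j=x\cdot j\cdot i,\\ 1&\text{otherwise.}\end{cases}$$
*The interaction number of the instance is $\max\{1,\ \sup_{x,i}\sum_{j=1}^k w_{ij}(x)\}$.*

This number lies in $[1,k]$ for every instance. For a fixed set of moves, it is subadditive over sums of objectives. The following bounds come directly from the definition.

(a) *Local costs.* Suppose each move reads and changes at most two coordinates, and each coordinate is used by at most $a$ moves. Let $y$ be a sum of arbitrary terms in which each coordinate shares a term with fewer than $b$ others. The interaction number is at most $2ab$. This is $O(b)$ for bit flips and $O(b\sqrt k)$ for swaps in a permutation.

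(b) *Decaying influence.* If moves commute and $|H_{ij}|\le A/(i-j)^2$ for $i\ne j$, the interaction number is at most $1+4\sqrt{A/\varepsilon}$.

(c) *A shared resource.* For bit flips and $y(x)=k\psi(\sum_jx_j/k)$ with $|\psi''|\le A$, all pairs may interact. The interaction number is nevertheless at most $1+A/\varepsilon$.

**Remark 1.** A small interaction number does not make a global metamodel possible. For $k>40$, take $2^{\Omega(k)}$ points $c\in\{0,1\}^k$ at mutual Hamming distance at least $k/4$, and let
$$y(x)=\sum_c\pm\,\varepsilon k\,\big(1/10-\operatorname{dist}(x,c)/k\big)_+^2$$
with arbitrary signs. Under bit flips, $|H_{ij}|\le2\varepsilon/k$ for $i\ne j$, so the interaction number is at most 3. Each observation depends on at most one sign. Approximating $y$ uniformly therefore takes exponentially many samples.

## 4. Simulation budget allocation

### 4.1. Group contrasts

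Suppose the search went from $x$ to $x'$ in $\tau$ moves. We want to estimate $g_j(x')-g_j(x)$ for all $j$ at once.

Given an integer $B\ge2$, put the moves in uniformly random order and cut the list into consecutive groups of size $\lceil k/B\rceil$. The last group may be smaller, and there are at most $B$ groups. The *contrast* of a group $S$ is
$$Z(S)=y(x'\cdot S)-y(x')-y(x\cdot S)+y(x).\tag{1}$$
Let $S_j$ be the group containing $j$.

**Lemma 1.** *If the interaction number is at most $m$, then for every move $j$,*
$$E\min\Big\{1,\ \frac{|Z(S_j)-(g_j(x')-g_j(x))|}{\varepsilon}\Big\}\le\frac{(\tau+2)m}{B-1}.$$

*Proof.* See Appendix A. □

Moves unaffected by the path cancel in (1), however large their values are. Order $\tau m$ groups therefore suffice for a path of length $\tau$, whatever the size of the neighborhood.

### 4.2. Sequential budget allocation procedure

Adding one-step contrasts along the path would accumulate errors. Algorithm 1 instead maintains contrasts over segments of length $1,2,4,\dots$, so that each estimate has only logarithmically many terms. The work for a long segment is spread over later iterations.

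---

**Algorithm 1: Budget allocation by group contrasts**

**Require:** an integer $M\in[1,k]$ and the values $\varepsilon,\delta,\sigma,T$.

**Parameters.** Set $h=1+\lceil\log_2(k/M)\rceil$ and $q=1+\lfloor704h\sigma^2/\varepsilon^2\rfloor$. Let $R$ be the least odd integer that is at least $3\log(2kT/\delta)$.

**Sampling.** At iteration $t$, issue the following jobs. Each is run in $R$ independent copies.

- *Value job.* Estimate $y(x^t)$ from $q$ samples in iteration $t$.
- *Refresh job*, if $2^h$ divides $t$. Estimate every $g_j(x^t)$ from $q$ samples at $x^t$ and at each neighbor. At $t=0$, use the initial budget. Otherwise spread the samples evenly over iterations $t,\dots,t+2^h-1$.
- *Segment job*, if $t>0$, for each $\tau\in\{1,2,\dots,2^{h-1}\}$ that is a power of two and divides $t$. Take $x=x^{t-\tau}$, $x'=x^t$ and $B=200h\tau M$, and draw new groups. Estimate each contrast from $q$ samples at each of its four solutions. The output for move $j$ is the estimate of $Z(S_j)$. Spread the samples evenly over iterations $t,\dots,t+\tau-1$.

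**Estimation.** For $\ell=0,\dots,h$, let
$$t_\ell=2^\ell\big(\lfloor(t+1)/2^\ell\rfloor-1\big)_+.$$
For each move $j$ and each copy, add the outputs of the value job at $t$, the refresh job at $t_h$, and the segment jobs of length $2^\ell$ that tile $[t_{\ell+1},t_\ell]$ for $\ell<h$. Estimate $y(x^t\cdot j)$ by the median of these $R$ sums.

**Move.** Apply the TS rule to the estimates. The best-known solution keeps the estimate it had when selected; for $x^0$, this is the median of its value job. If a solution has several estimates, use one throughout the iteration, giving priority to the stored one.

---

**Theorem 1.** *Under Assumption 1, Algorithm 1 is reliable on all instances with interaction number at most $M$. Specifically, with probability at least $1-\delta$, all estimates passed to the TS rule are within $\varepsilon$ of the true values. The radius is at most $\lceil k/M\rceil$, and*
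$$n_0=O\Big(k\Big(1+\frac{h\sigma^2}{\varepsilon^2}\Big)\log\frac{kT}\delta\Big),\qquad n=O\Big(Mh^2\Big(1+\frac{h\sigma^2}{\varepsilon^2}\Big)\log\frac{kT}\delta\Big).$$

*Proof.* See Appendix B. □

**Remark 2.** For fixed $M$ and $\sigma/\varepsilon$, an iteration costs $O(\log^3k\,\log(kT/\delta))$ samples. If the budget is prescribed, one can use the largest $M$ it allows. The proof applies to any search that makes one move per iteration on the basis of past information.

**Remark 3.** The theorem gives two guarantees that need no gap condition. First, the stored estimate never increases, so the returned solution is within $2\varepsilon$ of the best one visited. Second, consider the first iteration at which no neighbor estimate is more than $\varepsilon$ below the stored one. No neighbor then improves on the current solution by more than $3\varepsilon$. Such an iteration occurs whenever $T\ge(y(x^0)-\inf y)/\varepsilon+3$, because every earlier iteration lowers the stored estimate by more than $\varepsilon$.

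### 4.3. Bounded move values

If move values and interactions are bounded, long segments can use the same group size as short ones. Their noise cost per iteration then decreases geometrically.

**Assumption 2.** *All moves commute. For known $G,D\ge\varepsilon$, we have $|g_i(x)|\le G$ and $\sum_j|H_{ij}(x)|\le D$ for all $x$ and $i$.*

**Theorem 2.** *Under Assumptions 1 and 2, there is a reliable policy with $n_0=O(k(1+\sigma^2/\varepsilon^2)\log(kT/\delta))$ and*
$$n=O\Big(\frac D\varepsilon\cdot\frac{\sigma^2+G^2+G\varepsilon\log^2k}{\varepsilon^2}\,\log\frac{kT}\delta\Big).$$

*Proof.* See Appendix C. □

## 5. Optimality of the allocation

### 5.1. Lower bounds

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every tabu rule. Let the outputs be normal with variance $\sigma^2>0$, let $5\le m\le k$ be integers, and let $T\ge100$.*

*(a) Let $\delta\le1/4$. A policy of radius $r$ that is reliable on all instances with $k$ moves and interaction number at most $m$ satisfies*
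$$n_0+nT\ \ge\ c\,T\Big(m+\frac kr\Big)\frac{\sigma^2}{\varepsilon^2}\log\frac T\delta.$$
*This remains true if the instances must also satisfy Assumption 2 with $G=63\varepsilon$ and $D=126m\varepsilon$.*

*(b) Let $\lambda=\log(kT(1+\sigma^2/\varepsilon^2))$, and suppose $m\ge C\lambda$ and $T\ge C\lambda^2$. For every $\Gamma>0$, there is a family of instances with $k$ moves and interaction number at most $m$ on which every $\varepsilon$-correct run visits a global minimizer. Any algorithm that, on each of these instances, returns a solution within $\Gamma$ of the minimum with probability at least $7/8$ needs a total budget of at least*
$$c\,Tm\,\frac{\sigma^2}{\varepsilon^2}\log T.$$

*Proof.* See Appendix D. □

**Corollary 1.** *Let the outputs be normal with variance $\sigma^2$, let $T\ge\max\{k,100\}$ and $\delta\le1/4$. Write $n^*$ for the least average budget $(n_0+nT)/T$ of a reliable policy.*

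*(i) Suppose $\sigma\ge\varepsilon$ and $5\le m\le k$. For radius $r$ and interaction number at most $m$, the value $n^*$ lies between constant multiples of*
$$\Big(m+\frac kr\Big)\frac{\sigma^2}{\varepsilon^2}\log\frac T\delta$$
*and of the same quantity times $\log^3(2\min\{r,k/m\})$.*

*(ii) Under Assumption 2 with $G\ge63\varepsilon$, $630\varepsilon\le D\le k\varepsilon$ and $\sigma\ge G\log k$, and with unrestricted radius,*
$$n^*=\Theta\Big(\frac{\sigma^2D}{\varepsilon^3}\log\frac T\delta\Big).$$

*Proof.* Since $T\ge k$, the initial budgets are absorbed and $\log(kT/\delta)\le2\log(T/\delta)$. For (i), combine Theorem 3(a) with Theorem 1 at $M=\lceil\max\{m,k/r\}\rceil$. For (ii), combine Theorem 2 with Theorem 3(a) at $m=\lfloor D/(126\varepsilon)\rfloor$. □

### 5.2. Discussion

Taking $m=5$ and $r=1$ shows that every way of dividing samples among the neighbors needs a worst-case budget linear in $k$. This includes sequential rules and rules that fit a metamodel to all past samples. On the same class, Algorithm 1 needs a budget polylogarithmic in $k$. The analysis of Yu et al. (2023) optimizes the split within a fixed set of solutions, whereas the saving here comes from changing that set.

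The method has limits. Objectives determined by a single bottleneck can have an interaction number of order $k$, and Theorem 1 then gives no saving. The constants in Algorithm 1 were chosen to keep the proof short, and they are too large for neighborhoods of a few hundred moves. Our results concern scaling, and we report no numerical experiments.

## 6. Conclusions

Incremental evaluation is possible for a noisy black box. On long runs with noise at least as large as the tolerance, the worst-case budget per iteration is proportional to $m+k/r$, up to logarithmic factors. Here $m$ bounds the interaction number and $r$ is the distance from the search path at which simulation is allowed.

Three questions remain. The first is whether the factor $h^3$ can be removed without Assumption 2. The second is how much common random numbers help in the four-point contrast (1). The third is how to tune the policy for neighborhoods of practical size.

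## References

Axelrod, B., Liu, Y.P., Sidford, A., 2020. Near-optimal approximate discrete and continuous submodular function minimization. Proceedings of SODA. arXiv:1909.00171.

de Bruin, P., Elderhorst, B., van den Akker, M., Hoogeveen, H., 2026. Simulation strategies for an efficient local search to solve stochastic scheduling problems. arXiv:2605.23675.

Cai, H., McKenzie, D., Yin, W., Zhang, Z., 2022. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. SIAM Journal on Optimization 32, 687–714.

Chen, C.H., Lin, J., Yücesan, E., Chick, S.E., 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. Discrete Event Dynamic Systems 10, 251–270.

Choi, S.S., Jung, K., Kim, J.H., 2011. Almost tight upper bound for finding Fourier coefficients of a bounded pseudo-Boolean function. Journal of Computer and System Sciences 77, 1039–1053.

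Cormode, G., Muthukrishnan, S., 2005. An improved data stream summary: The count-min sketch and its applications. Journal of Algorithms 55, 58–75.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. Annals of Statistics 9, 586–596.

Even-Dar, E., Mannor, S., Mansour, Y., 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research 7, 1079–1105.

Feige, U., Raghavan, P., Peleg, D., Upfal, E., 1994. Computing with noisy information. SIAM Journal on Computing 23, 1001–1018.

Fiduccia, C.M., Mattheyses, R.M., 1982. A linear-time heuristic for improving network partitions. Proceedings of the 19th Design Automation Conference, 175–181.

Glover, F., 1986. Future paths for integer programming and links to artificial intelligence. Computers & Operations Research 13, 533–549.

Glynn, P., Juneja, S., 2004. A large deviations perspective on ordinal optimization. Proceedings of the Winter Simulation Conference, 577–585.

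Johnson, D.S., Papadimitriou, C.H., Yannakakis, M., 1988. How easy is local search? Journal of Computer and System Sciences 37, 79–100.

Kaufmann, E., Cappé, O., Garivier, A., 2016. On the complexity of best-arm identification in multi-armed bandit models. Journal of Machine Learning Research 17, 1–42.

Mannor, S., Tsitsiklis, J.N., 2004. The sample complexity of exploration in the multi-armed bandit problem. Journal of Machine Learning Research 5, 623–648.

Overmars, M.H., van Leeuwen, J., 1981. Worst-case optimal insertion and deletion methods for decomposable searching problems. Information Processing Letters 12, 168–173.

Pichitlamken, J., Nelson, B.L., Hong, L.J., 2006. A sequential procedure for neighborhood selection-of-the-best in optimization via simulation. European Journal of Operational Research 173, 283–298.

Qiu, R., Tong, H., 2024. Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization. Proceedings of ICML. arXiv:2405.16805.

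Spall, J.C., 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Transactions on Automatic Control 37, 332–341.

Taillard, E., 1991. Robust taboo search for the quadratic assignment problem. Parallel Computing 17, 443–455.

Wang, Y., Du, S., Balakrishnan, S., Singh, A., 2018. Stochastic zeroth-order optimization in high dimensions. Proceedings of AISTATS.

Watson, G.S., 1961. A study of the group screening method. Technometrics 3, 371–388.

Yu, C., Lahrichi, N., Matta, A., 2023. Optimal budget allocation policy for tabu search in stochastic simulation optimization. Computers & Operations Research 150, 106046.

## Appendix A. Proof of Lemma 1

Condition on the position of $j$ in the random order. Let $L=(l_1,\dots,l_s)$ be $S_j$ with $j$ deleted. Then $s<k/B$, and $L$ is a uniform ordered sample without replacement from the other $k-1$ moves. Write $L_a=(l_1,\dots,l_a)$. For a fixed solution $z$ and move $i$, define
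$$W(z,i)=\sum_{a=1}^s w_{i\,l_a}(z\cdot L_{a-1}).$$
Given $L_{a-1}$, the move $l_a$ is uniform on a set of $k-a$ moves. Hence
$$E\,W(z,i)\le\frac{sm}{k-s}\le\frac m{B-1}.\tag{A.1}$$

Suppose $W(z,i)<1$. Every weight in the sum is then below one, which has two consequences. First, $z\cdot L_{a-1}\cdot i\cdot l_a=z\cdot L_a\cdot i$ for every $a$. Thus inserting $i$ anywhere in $L$, and applying the result to $z$, gives $z\cdot L\cdot i$. Second, by telescoping,
$$|g_i(z\cdot L)-g_i(z)|\le\varepsilon W(z,i).\tag{A.2}$$

Let the path be $x=z_0,\dots,z_\tau=x'$, with $z_b=z_{b-1}\cdot i_b$. Put
$$W=W(x,j)+W(x',j)+\sum_{b=1}^\tau W(z_{b-1},i_b).$$
If $W<1$, the first consequence gives
$$x\cdot S_j=x\cdot L\cdot j,\qquad x'\cdot S_j=x'\cdot L\cdot j,\qquad z_b\cdot L=z_{b-1}\cdot L\cdot i_b.$$
Substituting in (1),
$$Z(S_j)=g_j(x'\cdot L)-g_j(x\cdot L)+\sum_{b=1}^\tau\big[g_{i_b}(z_{b-1}\cdot L)-g_{i_b}(z_{b-1})\big].$$
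By (A.2), this differs from $g_j(x')-g_j(x)$ by at most $\varepsilon W$. The truncated error in the lemma is therefore at most $W$, and the same is trivially true when $W\ge1$. Taking expectations and applying (A.1) completes the proof.

## Appendix B. Proof of Theorem 1

The path depends on all $R$ copies, so their accumulated errors are not independent. The next lemma handles this dependence.

**Lemma 2.** *Let $R$ be odd, $\eta>0$, and $(\mathcal F_s)_{s=0}^p$ a filtration. For each $s\ge1$, let the pairs $(\beta_s^\rho,\xi_s^\rho)$, $\rho=1,\dots,R$, be $\mathcal F_s$-measurable and conditionally independent given $\mathcal F_{s-1}$. Suppose*
$$E[\xi_s^\rho\mid\mathcal F_{s-1}]=0,\qquad E\big[\min\{1,|\beta_s^\rho|/\eta\}+(\xi_s^\rho/\eta)^2\mid\mathcal F_{s-1}\big]\le a_s,$$
*for constants with $\sum_sa_s\le1/8$. Then the median over $\rho$ of $\sum_s(\beta_s^\rho+\xi_s^\rho)$ has absolute value below $2\eta$ with probability at least $1-(2/3)^R$.*

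*Proof.* Define
$$V_s^\rho=\sum_{u\le s}\min\{1,|\beta_u^\rho|/\eta\}+\Big(\sum_{u\le s}\xi_u^\rho/\eta\Big)^2+\sum_{u>s}a_u.$$
Each $V^\rho$ is a nonnegative supermartingale with $V_0^\rho\le1/8$. By conditional independence, $\prod_\rho(1+8V_s^\rho)$ is also a supermartingale. Its final expectation is at most $2^R$.

If $V_p^\rho<1$, the total error of copy $\rho$ is below $2\eta$ in absolute value. If the median fails, at least $R/2$ copies therefore have $V_p^\rho\ge1$, and the product is at least $3^R$. Markov's inequality gives the result. □

*Availability of the jobs.* We have $t_0=t$. With $a=\lfloor(t+1)/2^\ell\rfloor$,
$$2^{-\ell}(t_\ell-t_{\ell+1})=(a-1)_+-2(\lfloor a/2\rfloor-1)_+\in\{0,1,2\}.$$
Thus each estimate uses at most two segments of each length, and at most $2h$ in total. If $t_\ell>0$, then $t_\ell+2^\ell-1\le t$, so all the jobs used have finished. The quantities they estimate telescope to $y(x^t)+g_j(x^t)=y(x^t\cdot j)$.

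*Accuracy.* The solutions simulated by a job are determined by the path at its issue time and by its own random groups. We may therefore regard all its randomness as drawn when it is issued. Order the jobs by issue time, breaking ties in a fixed way. Given all earlier jobs, the endpoints of a job are fixed and its copies are independent.

Fix $t$ and $j$. Apply Lemma 2 with $\eta=\varepsilon/2$ to this sequence of jobs, assigning zero errors and $a_s=0$ to the jobs not used for $(t,j)$. For a job that is used, $\xi$ is its sampling error. For a segment job, $\beta$ is the error in Lemma 1, and for the other jobs $\beta=0$.

Since $B-1\ge192h\tau M$, Lemma 1 gives
$$E\min\{1,|\beta|/\eta\}\le\frac{2(\tau+2)M}{B-1}\le\frac1{32h}$$
for each segment, conditionally on the past. These terms sum to at most $1/16$. The conditional variances sum to at most $(4\cdot2h+2+1)\sigma^2/q\le11h\sigma^2/q$. After division by $\eta^2$, they also contribute at most $1/16$.

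The estimate of $y(x^t\cdot j)$ thus fails with probability at most $(2/3)^R\le\delta/(2kT)$. The same holds for the estimate of $y(x^0)$. A union bound shows that all estimates are within $\varepsilon$ with probability at least $1-\delta$. On this event the run is $\varepsilon$-correct.

*Budget and radius.* In each iteration, at most one job of each segment length is active. It uses at most $4qB/\tau=800hMq$ samples per copy. The active refresh job uses at most $Mq$, because $2^h\ge2k/M$, and the value job uses $q$. Hence $n\le802h^2MqR$, while $n_0=(k+1)qR$. Every group has at most $\lceil k/M\rceil$ moves, which bounds the radius.

## Appendix C. Proof of Theorem 2

Use Algorithm 1 with $h=\lceil\log_2k\rceil$ and $q=1+\lfloor C_0\sigma^2/\varepsilon^2\rfloor$, where $C_0=7000$, and with the segment job described below.

Let $p=\varepsilon/(8D)\le1/8$, and let the random set $S$ contain each move independently with probability $p$. Since moves commute, $z\cdot S$ is well defined. Put $\bar g_j(z)=E\,g_j(z\cdot(S\setminus\{j\}))$.

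*Bias.* Let $A_u$ contain each move other than $j$ independently with probability $u$. Differentiating in each inclusion probability gives
$$\frac d{du}E\,g_j(z\cdot A_u)=\frac1{1-u}\,E\sum_{l\notin A_u\cup\{j\}}H_{jl}(z\cdot A_u).$$
It follows that
$$|\bar g_j(z)-g_j(z)|\le\frac{pD}{1-p}\le\frac\varepsilon7.\tag{C.1}$$

*One test.* For a segment from $x$ to $x'$ of length $\tau$, let $\varphi(A)=y(x'\cdot A)-y(x\cdot A)$. Draw independent sets $S,S'$ as above. Let $U$ estimate $\varphi(S)-\varphi(S')$ from one sample at each of the four solutions. The output for move $j$ is
$$X_j=U\,\frac{\mathbf 1\{j\in S\}-p}{p(1-p)}.$$
Let $v_l(A)=g_l(x'\cdot A)-g_l(x\cdot A)$. For $l\notin A$, this equals $\varphi(A\cup\{l\})-\varphi(A)$. Hence $EX_j=\bar g_j(x')-\bar g_j(x)$.

We have $|v_l(A)|\le2G$. Telescoping along the segment and using $H_{li}=H_{il}$ gives $\sum_l|v_l(A)|\le\tau D$. By the inequality of Efron and Stein (1981), the variance of a function of independent variables is at most the sum of its expected one-coordinate conditional variances. Therefore
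$$\operatorname{Var}\varphi(S)\le p\sum_lE\big[\mathbf 1\{l\notin S\}\,v_l(S)^2\big]\le2p\tau GD.$$
Forcing $j$ into or out of $S$ changes $\varphi(S)$ by at most $2G$. Conditionally on either membership of $j$, the second moment of $U$ is thus at most $4\sigma^2+8G^2+4\operatorname{Var}\varphi(S)$. With $V=(\sigma^2+G^2)/p$,
$$EX_j^2\le\frac{4\sigma^2+8G^2+8p\tau GD}{p(1-p)}\le10(V+\tau GD).$$

*The segment job.* Average $\lceil C_0(\sqrt\tau\,V+h\tau GD)/\varepsilon^2\rceil$ independent tests. The variance is at most $10\varepsilon^2(\tau^{-1/2}+1/h)/C_0$. An estimate uses at most two segments of each length, one refresh job and one value job. Its conditional variances therefore sum to at most $93\varepsilon^2/C_0\le\varepsilon^2/72$.

Apply Lemma 2 with $\beta=0$ and $\eta=\varepsilon/3$. With probability at least $1-(2/3)^R$, the median is within $2\varepsilon/3$ of
$$y(x^t)+g_j(x^{t_h})+\bar g_j(x^t)-\bar g_j(x^{t_h}).$$
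By (C.1), this quantity is within $2\varepsilon/7$ of $y(x^t\cdot j)$. Reliability follows by the union bound of Appendix B.

Summing the job sizes divided by their durations gives $O((V+h^2GD)/\varepsilon^2+h+q)$ samples per iteration and copy. Since $V=8D(\sigma^2+G^2)/\varepsilon$ and $G,D\ge\varepsilon$, multiplication by $R$ gives the stated bound on $n$. As before, $n_0=(k+1)qR$.

## Appendix D. Proof of Theorem 3

### D.1. The instances

The search will pass through $Q$ stages, each of which may contain a hidden improving move. A register records parities of the stages in which such a move was present.

Fix $d\ge1$ and $1\le K\le k-d-3$. A solution is
$$(v,u,z)\in\mathbb Z\times\{0,1\}^{d+1}\times\{0,1\}^{k-d-3}.$$
The $k$ moves are $v\mapsto v\pm1$ and the single-bit flips, and they all commute. The search starts at zero. Indices of $u$ are read modulo $d+1$, and $|z|$ is the number of ones in $z$.

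Stage $i\in\{1,\dots,Q\}$ has a secret $J_i\in\{0,\dots,K\}$. Put $b_i=\mathbf 1\{J_i\ne0\}$. We use two versions of the statement that $z$ *activates* $j\in\{1,\dots,K\}$:

- in the *block version*, $(z_1,\dots,z_K)$ is the $j$-th unit vector;
- in the *single version*, $z_j=1$.

Let $\chi_i(z)=1$ if $J_i\ne0$ and $z$ activates $J_i$, and let $\chi_i(z)=0$ otherwise.

Let $u^*$ be obtained from $u=0$ by executing $u_i\leftarrow u_{i+1}\oplus b_i$ for $i=1,\dots,Q$. Stage $i$ reads the bit written at stage $i-d$, or zero if $i\le d$. Hence $u^*$ contains the parity of the $b_i$ in each residue class modulo $d$.

For a *prize* $\gamma\ge0$, define
$$\begin{aligned}
f_{3i-3}&=-4\chi_i(z)+4u_i,\\
f_{3i-2}&=-4\chi_i(z)-2u_i\,(u_{i+1}\oplus\chi_i(z)),\\
f_{3i-1}&=0,\\
f_{3Q}&=-\gamma\,\mathbf 1\{u=u^*\}.
\end{aligned}$$
For $0\le v\le6Q$, write $v=2s+e$ with $e\in\{0,1\}$, and set
$$y(v,u,z)=3\varepsilon\,\big(2|z|+f_s(u,z)-12s-e\big).$$
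For other $v$, use the value at the nearer endpoint of $[0,6Q]$.

*The path.* Measure move values in units of $3\varepsilon$, and note that $f_s\in[-6,4]$ for $s<3Q$. For $0\le v<6Q$, decreasing $v$ has a nonnegative value. Increasing $v$ has value $-1$ at even $v$, and at most $-1$ at odd $v$. Flip values are even integers. Steepest descent therefore minimizes $2|z|+f_s$ locally at $v=2s$, and then advances twice.

Stage $i$ begins with $z=0$ and proceeds as follows.

1. Under $f_{3i-3}$, the search clears $u_i$ if it is set (value $-4$). It then sets $z_{J_i}$ if $J_i\ne0$ (value $-2$).
2. Under $f_{3i-2}$, it sets $u_i$ exactly when $u_{i+1}\oplus b_i=1$ (value $-2$).
3. Under $f_{3i-1}$, it clears $z_{J_i}$ if that bit was set (value $-2$).

No other flip improves at any of these points. Each chosen neighbor beats the current solution and every other neighbor by at least $3\varepsilon$. Each move thus improves the best-known solution, so the tabu list plays no role, and every $\varepsilon$-correct run follows this path.

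Within $10Q$ iterations the run reaches $(6Q,u^*,0)$, which is a global minimizer. The path reveals every $b_i$ and satisfies $|z|\le1$ throughout. Call a solution a *prize point* if $v\ge6Q$ and $u=u^*$. Every other solution is at least $3\varepsilon\gamma$ above the minimum.

*The interaction number.* In the block version, two consecutive functions $f_s$ together depend on at most $\max\{K+2,d+1\}$ bits. Counting also the two moves of $v$, each row of $H(x)$ has at most $\max\{K+4,d+3\}$ nonzero entries. In the single version with $d=1$, it has at most 5. If $\gamma=0$, then $|g_j|\le63\varepsilon$, and so $|H_{ij}|\le126\varepsilon$.

### D.2. The cost of learning the stages

Let the secrets be independent. Each is zero with probability $1/2$ and otherwise uniform on $\{1,\dots,K\}$. Assume that $d$ divides $Q$.

**Lemma 3.** *Let $\gamma=0$. Suppose an algorithm takes at most $N$ samples, each at a solution activating at most $a$ indices, and then guesses $b_1,\dots,b_Q$. Suppose the probability that a residue class modulo $d$ contains a wrong guess is at most $\delta\le1/4$ on average over the classes. Then*
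$$N\ge\frac{KQ\sigma^2}{648\,a\,\varepsilon^2}\log\frac Q{8d\delta}.$$

*Proof.* Let $P_i^j$ be the joint law of the other secrets and the algorithm's transcript, including its random seed, given $J_i=j$. The mean of a sample depends on the secret of at most one stage, determined by $v$. Let $N_i$ count the samples assigned to stage $i$.

Changing $J_i$ from $0$ to $j$ alters only the means of stage-$i$ samples that activate $j$, each by at most $18\varepsilon$. Under adaptive sampling, the Kullback–Leibler divergence of two transcript laws is the expected sum of the divergences of the individual observations (see Kaufmann et al., 2016). With $\kappa=162\varepsilon^2/\sigma^2$, this gives
$$\frac1{KQ}\sum_{i=1}^Q\sum_{j=1}^K\mathrm{KL}(P_i^0\|P_i^j)\le\frac{a\kappa}{KQ}\sum_iE[N_i\mid J_i=0]\le\frac{2a\kappa N}{KQ}.\tag{D.1}$$

Let $E_i$ be the event that $b_i$ is guessed to be zero and all other guesses in its class are right. Let $\alpha$ be the average of $P_i^0(E_i)$ over $i$. Let $\beta$ be the average of $P_i^j(E_i)$ over $i$ and $j\ge1$.

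When $b_i=0$, the event $E_i$ says that the whole class is right, so $\alpha\ge1-2\delta\ge1/2$. When $b_i=1$, it says that $i$ is the only error in its class. These single-error events are disjoint within a class, so $\beta\le2d\delta/Q$.

By data processing and joint convexity, the left side of (D.1) is at least the divergence between Bernoulli laws with means $\alpha$ and $\beta$. That divergence is at least
$$\alpha\log\frac1\beta-\log2\ \ge\ \frac12\log\frac Q{8d\delta}.$$
Combining this with (D.1) proves the lemma. □

### D.3. Part (a)

Take $d=1$, $\gamma=0$ and $Q=\lfloor T/10\rfloor$. A reliable policy recovers all the $b_i$ with probability at least $1-\delta$. Since $T\ge100$ and $\delta\le1/4$, we have $Q\ge T/11$ and $\log(Q/(8\delta))\ge\frac14\log(T/\delta)$.

First use the block version with $K=m-4\ge m/5$. Every solution activates at most one index. Lemma 3 gives the bound proportional to $m$.

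For finite $r$, also use the single version with $K=k-4\ge k/5$. Stop the policy as soon as it visits a solution with $|z|\ge2$ or $v=6Q$. On an $\varepsilon$-correct run, all the $b_i$ are still recovered. Every simulated solution now has $|z|\le r+1$, so Lemma 3 applies with $a=r+1\le2r$. This gives the bound proportional to $k/r$.

Both families have interaction number at most $m$ and satisfy Assumption 2 with the stated $G$ and $D$. The larger of the two bounds is at least half their sum, which proves (a).

### D.4. Part (b)

Let $\bar N=Tm\sigma^2\varepsilon^{-2}\log T$. We may assume that the budget $N$ is at most $\bar N$. Set
$$d=\lceil8\log_2(2\bar N+2)\rceil=O(\lambda).$$
For large enough $C$, the hypotheses give $m\ge2d+6$ and $T\ge1600d^2$. Use the block version with
$$K=m-d-3\ge m/2,\qquad Q=d\lfloor T/(10d)\rfloor\ge T/20,\qquad 3\varepsilon\gamma>\Gamma.$$
The interaction number is at most $m$, and $Q/d\ge2\sqrt T$. A successful algorithm must return a prize point.

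Run the same algorithm on the instance with the same secrets and $\gamma=0$, using the same seed and noise. The two runs agree until a prize point is simulated. In the run with $\gamma=0$, with probability at least $7/8$, the vector $u^*$ therefore occurs among the at most $N+1$ solutions that are simulated or returned.

Let $\mathcal T$ be the transcript of that run, and let $\Pi\in\{0,1\}^d$ be the vector of class parities, which is determined by $u^*$. Conditioning on whether $u^*$ occurs gives the following bound on the conditional entropy, in bits:
$$\operatorname{Ent}(\Pi\mid\mathcal T)\le1+\log_2(N+1)+d/8\le d/4.\tag{D.2}$$

When $\gamma=0$, the density of each observation depends on at most one secret. The secrets are therefore independent given $\mathcal T$, and so are the $d$ parities.

Guess each $b_i$ by its more probable posterior value, and let $e_i\le1/2$ be the posterior probability of error. The less probable value of a class parity has posterior probability $\frac12(1-\prod(1-2e_i))$, where the product runs over the class. The binary entropy of $e\le1/2$ is at least $2e$. The posterior entropy of this parity is thus at least
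$$1-\prod(1-2e_i)\ \ge\ 1-\prod(1-e_i).$$
The right side is the posterior probability that the class contains a wrong guess. By (D.2), its expectation is at most $1/4$ on average over the classes.

Lemma 3, with $a=1$ and $\delta=1/4$, now gives
$$N\ge\frac{KQ\sigma^2}{648\,\varepsilon^2}\log\frac Q{2d}\ge c\,Tm\,\frac{\sigma^2}{\varepsilon^2}\log T.$$
This proves (b).
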